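\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Go}{G_{\rm open}}
\newcommand{\Gc}{G_{\rm closed}}
\newcommand{\Gm}{G_{\rm match}}
\newcommand{\eps}{\varepsilon}

\title{Sample Complexity of Free-Fermion Quantum Neural Networks with Open and Closed Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One boundary bond changes the dimension of the dynamical Lie algebra of the $n$-qubit transverse field Ising model from $n^2$ to $3n-1$.
This paper determines how the bond changes the number of training data needed at unlimited circuit depth.
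For the open chain, and for all matchgate circuits, $\mathcal{O}(n^2)$ data suffice for every observable, and $n^{2-o(1)}$ are necessary for an explicit one.
The lower bound uses Ruzsa--Szemer\'edi graphs to store $n^{2-o(1)}$ bits in one free-fermion unitary, so that any one of them can be read in a single run.
For the closed chain, the answer is $\Theta(n\log n)$.
When the first spin is measured, the order is reversed: the open chain needs $\mathcal{O}(1)$ data, while the closed chain still needs $\Theta(n\log n)$.
Additionally, for the one-parameter circuits generated by the Hamiltonians, the answer is given in terms of Euler's totient function.
\end{abstract}

\section{Introduction}
The dynamical Lie algebra (DLA) $\mathfrak{g}$ of a quantum neural network describes all unitaries that the network can reach, so it is a natural tool for studying generalization at large depth.
Ohno \cite{ohno2025} proposed a generalization bound of order $\sqrt{\dim(\mathfrak{g})}$ and tested it on the transverse field Ising model (TFIM), whose DLA dimension is quadratic in $n$ for the open boundary condition and linear for the closed one.
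The simulations were inconclusive, and two upper bounds cannot show that one model is worse than another.
In this study, we ask: \emph{does the open chain really need more training data than the closed chain?}

Our main contribution (Theorem \ref{thm1}) is a two-sided answer.
We write the worst-case Rademacher complexity for $M$ data as $\sqrt{\cC/M}$ and call $\cC$ the capacity.
For the worst observable,
\begin{equation*}
n^2e^{-\mathcal{O}(\sqrt{\log n})}\le \cC_{\rm open}\le 48n^2,\qquad \cC_{\rm closed}=\Theta(n\log n).
\end{equation*}
For the single-spin observable used in \cite{ohno2025}, however, $\cC_{\rm open}\le1$ and $\cC_{\rm closed}=\Theta(n\log n)$.

The bounds for the open chain extend to all matchgate circuits.
For these circuits, the bounds in terms of the number of trainable gates \cite{caro2022,du2022} give $\cC=\mathcal{O}(n^2\log n)$, and Kerenidis \cite{kerenidis2026} recently gave a bound of the same type for a brick-wall network with $\mathcal{O}(n^2)$ parameters.
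We remove the logarithm and show that the exponent two is optimal.
We are not aware of an earlier lower bound of order $n^{1+c}$ with $c>0$.

The lower bound does not follow from counting parameters.
Fermionic Gaussian states also have order $n^2$ parameters, but $\mathcal{O}(n)$ data suffice to predict measurements on any $n$-qubit state \cite{aaronson2007}.
A typical entry of an $n\times n$ unitary has size $n^{-1/2}$, so many particles must act coherently to detect it.
Meanwhile, the other entries scatter the particles and destroy the coherence.
Our construction cancels this scattering exactly.

\section{Related work}
We first describe the study that motivates our question, and then the sources of our tools.

The following points of \cite{ohno2025} are relevant here.
\begin{itemize}
\item The factor hidden in $\mathcal{O}(\sqrt{\dim(\mathfrak{g})})$ grows with the number of gates and with the Hilbert space dimension. No lower bound is given.
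\item The covering argument treats the group as the exponential of the ball of radius $\pi$ in $\mathfrak{g}$. This would imply $\cC=\mathcal{O}(\dim(\mathfrak{g}))$, so by Theorem \ref{thm1} it fails for long closed chains.
\item In the simulated circuit, all gates have the same generator. We treat this circuit in Sections \ref{sec:model} and \ref{sec:results}.
\end{itemize}
A later paper \cite{ohno2026} gives upper bounds for Pauli generators in terms of the number of parameters.
Haug and Kim \cite{haug2023} related the DLA to the number of states needed to learn a target unitary.
Gil-Fuster et al.\ \cite{gilfuster2024} showed numerically that small quantum neural networks can fit random labels.

Our lower bound combines the graphs of Ruzsa and Szemer\'edi \cite{rs1978} with phase accumulation in GHZ states \cite{bollinger1996}.
Induced matchings were used to avoid interference in classical networks by Birk et al.\ \cite{birk1993}.

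Our upper bound follows Aaronson \cite{aaronson2007} in deriving generalization from Nayak's entropy argument for random access codes \cite{nayak1999}.
For this purpose, we store the circuit in a bosonic state from which its output on any known input can be estimated.
A related storage task is studied in \cite{brzic2025}.
The variance of our estimator involves Hilbert--Schmidt norms of fermionic reduced density matrices, which were bounded at each fixed order by Christiansen \cite{christiansen2024} and Visconti \cite{visconti2025}.
We need control of all orders at once, and prove it in Lemma \ref{lem:noise}.

\section{Preliminaries}
We fix the models and the complexity measure.
Throughout, $n\ge3$ and $[n]=\{1,\ldots,n\}$.

\begin{definition} (DLA and dynamical Lie group)
For Hermitian generators $\{H_k\}$, the DLA $\mathfrak{g}$ is the real Lie algebra generated by the $iH_k$.
The group $G$ consists of all finite products of the gates $\exp(i\theta H_k)$, $\theta\in\mathbb{R}$.
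\end{definition}
It is standard that $G$ is the connected Lie subgroup with Lie algebra $\mathfrak{g}$.

\begin{definition} (TFIM and matchgate circuits)
Let
\begin{equation*}
A\coloneqq\sum_{j=1}^nX_j,\qquad B_{\rm open}\coloneqq\sum_{j=1}^{n-1}Z_jZ_{j+1},\qquad B_{\rm closed}\coloneqq B_{\rm open}+Z_nZ_1.
\end{equation*}
The groups $\Go$ and $\Gc$ have the generators $\{A,B_{\rm open}\}$ and $\{A,B_{\rm closed}\}$.
The generators of the matchgate group $\Gm\supset\Go$ are the individual terms of $A$ and $B_{\rm open}$.
\end{definition}
The three DLA dimensions are $n^2$ \cite{larocca2022}, $3n-1$ \cite{allcock2024}, and $n(2n-1)$ \cite{kazi2024}, respectively.

\begin{definition} (Capacity)
For an observable with $\|O\|_\op\le1$, let $f_U(\rho)\coloneqq\Tr[U^\dagger OU\rho]$.
The empirical Rademacher complexity on the states $\rho_1,\ldots,\rho_M$ is
\begin{equation*}
\mathcal{R}\coloneqq\frac1M\,\E\sup_{U\in G}\sum_{i=1}^M\eps_if_U(\rho_i),
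\end{equation*}
where the $\eps_i$ are independent uniform signs.
The capacity $\cC(G,O)$ is the supremum of $M\mathcal{R}^2$ over all $M$ and all states, and $\cC(G)\coloneqq\sup_O\cC(G,O)$.
\end{definition}
Let $\mathcal{L}$ and $\hat{\mathcal{L}}$ be the expected and empirical risks for a $1$-Lipschitz loss with values in $[0,1]$.
With probability at least $1-\delta$, every $U\in G$ satisfies \cite{mohri2018}
\begin{equation}\label{eq:gap}
\mathcal{L}(U)-\hat{\mathcal{L}}(U)\le2\sqrt{\frac{\cC(G,O)}{M}}+3\sqrt{\frac{\ln(2/\delta)}{2M}}.
\end{equation}

\begin{definition} (Shattering)
The pair $(G,O)$ shatters $\rho_1,\ldots,\rho_D$ with margin $\kappa$ if, for every $\eps\in\{\pm1\}^D$, some $U\in G$ satisfies $\eps_if_U(\rho_i)\ge\kappa$ for all $i$.
\end{definition}
In this case, $\cC(G,O)\ge\kappa^2D$.

\begin{definition} (Free-fermion circuits)
Let $c_1,\ldots,c_n$ be the annihilation operators on the Fock space $\bigwedge\mathbb{C}^n$.
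For any $n\times n$ matrix $u$, let $\Gamma(u)(y_1\wedge\cdots\wedge y_k)\coloneqq uy_1\wedge\cdots\wedge uy_k$.
We define $G_n\coloneqq\{\Gamma(u)\mid u\in U(n)\}$.
\end{definition}
The map $\Gamma$ preserves products and adjoints.
The matrix element of $\Gamma(u)$ between $y'_1\wedge\cdots\wedge y'_k$ and $y_1\wedge\cdots\wedge y_k$ is $\det(\langle y'_a,uy_b\rangle)$.
Qubits are related to fermions by the Majorana operators $\gamma_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $\gamma_{2j}=X_1\cdots X_{j-1}Y_j$.
With $\Pi\coloneqq X_1\cdots X_n$, we have
\begin{equation}\label{eq:jw}
X_j=i\gamma_{2j-1}\gamma_{2j},\qquad Z_jZ_{j+1}=i\gamma_{2j}\gamma_{2j+1},\qquad Z_nZ_1=-\Pi\,i\gamma_{2n}\gamma_1.
\end{equation}
Conjugation by an element of $\Gm$ transforms the $\gamma_p$ by a matrix in $SO(2n)$.

\section{Methods}
We collect the tools first, then prove the lower and upper bounds for $G_n$, and finally combine them in Theorem \ref{thm1}.

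\subsection{Useful lemmas}
A matching in a graph is induced if no other edge joins two of its vertices.

\begin{lemma}(Behrend \cite{behrend1946}, Ruzsa and Szemer\'edi \cite{rs1978})\label{lem:rs}
For every large $q$, there are a power of two $r\ge qe^{-\mathcal{O}(\sqrt{\log q})}$ and a bipartite graph with $5q$ vertices and maximum degree at most $r$, whose edges are partitioned into $q$ induced matchings of size $r$.\footnote{
Take a set $S\subset[q]$ of size $r$ without three-term progressions.
The two sides are copies of $[2q]$ and $[3q]$, and the $x$-th matching is $\{(x+a,x+2a)\mid a\in S\}$.
An edge $(x+a,x+2b)$ requires $2b-a\in S$, which forces $a=b$.}
\end{lemma}

\begin{lemma}(Theorem 4.1 in \cite{tropp2012})\label{lem:tropp}
For Hermitian $N\times N$ matrices $W_i$ with $\|\sum_iW_i^2\|_\op\le v$ and independent uniform signs $\eps_i$,
\begin{equation}
\Pr\Big[\big\|\textstyle\sum_i\eps_iW_i\big\|_\op\ge t\Big]\le2Ne^{-t^2/(2v)}.
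\end{equation}
\end{lemma}

\begin{lemma}\label{lem:count}
Let $L_1,\ldots,L_p$ be Hermitian matrices with integer eigenvalues and $\|L_a\|_\op\le\Lambda$, where $\Lambda\ge1$.
If every element of $G$ has the form $\prod_{a=1}^p\exp(it_aL_a)$, then $\cC(G)=\mathcal{O}(p\log(2p\Lambda))$.
\end{lemma}
\begin{proof}
We may take $t\in[0,2\pi]^p$, and $f_U(\rho)$ is $2p\Lambda$-Lipschitz in $t$ for the maximum norm.
Hence, the covering number of the function class at radius $\eta$ is at most $(1+2\pi p\Lambda/\eta)^p$.
The Dudley entropy integral gives the claim.
\end{proof}

The next lemma adapts the triangular construction used for coin weighing \cite{lindstrom1965}.
\begin{lemma}\label{lem:cos}
For $r\ge2$, there are $D\ge r\lfloor\log_2r\rfloor/12$ vectors $w_i\in\{\pm1\}^r$ such that, for every $\eps\in\{\pm1\}^D$, some $\vartheta\in\mathbb{R}^r$ satisfies $\eps_i\cos(w_i\cdot\vartheta)\ge0.9$ for all $i$.
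\end{lemma}
\begin{proof}
Let $m=\lfloor\log_2r\rfloor$.
We index $2^m$ coordinates by $x\in\{\pm1\}^m$ and set $\vartheta=0$ on the others.
For $a\subset[m]$, let $\chi_a(x)=\prod_{k\in a}x_k$.
For each integer $0\le j<|a|/3$, choose a $\pm1$-valued function $v_{a,j}$ of $(x_k)_{k\in a}$ with mean $8^{-j}$.
This is possible because $3j\le|a|-1$.
The number of vectors $w_{a,j}\coloneqq\chi_av_{a,j}$ is at least $m2^m/6$.
For $\vartheta=2^{-m}\sum_b\eta_b\chi_b$, we have
\begin{equation}
w_{a,j}\cdot\vartheta=8^{-j}\eta_a+(\text{a linear combination of the }\eta_b\text{ with }b\subsetneq a).
\end{equation}
We choose the $\eta_a$ in increasing order of $|a|$.
For a fixed $a$, we go through $j$ in decreasing order and shift $\eta_a$ by at most $8^j\pi$, so that $w_{a,j}\cdot\vartheta$ equals its target, $0$ or $\pi$, modulo $2\pi$.
The later shifts move this phase by at most $\pi(8^{-1}+8^{-2}+\cdots)=\pi/7$, and $\cos(\pi/7)>0.9$.
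\end{proof}

The next two lemmas put the known structure of the TFIM \cite{lsm1961,larocca2022,allcock2024} in the form that we need.

\begin{lemma}\label{lem:open}
For the modes $c_p=(\gamma_p+i(-1)^p\gamma_{2n+1-p})/2$, $p\in[n]$, the groups $\Go$ and $G_n$ coincide up to global phases.
\end{lemma}
\begin{proof}
For $p<n$, direct substitution gives
\begin{equation}
\gamma_p\gamma_{p+1}+\gamma_{2n-p}\gamma_{2n+1-p}=2(c_p^\dagger c_{p+1}-c_{p+1}^\dagger c_p),
\end{equation}
and $\gamma_n\gamma_{n+1}=(-1)^{n+1}i(2c_n^\dagger c_n-1)$.
Using the matrix units $E_{pq}$, define $k_p=E_{p,p+1}-E_{p+1,p}$ for $p<n$, $k_n=(-1)^{n+1}iE_{nn}$, and $m_p=k_{p+1}+k_{p+3}+\cdots$.
By Eq. (\ref{eq:jw}), $iA$ and $iB_{\rm open}$ are the second quantizations of $-2m_0$ and $-2m_1$, up to additive constants.
It remains to show that $m_0$ and $m_1$ generate $\mathfrak{u}(n)$.

For $1\le p<n$, the matrix $m_p$ vanishes on the first $p$ coordinates and squares to $-1$ on the others.
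Thus, ${\rm ad}_{m_p}$ has eigenvalues $\pm i$ on the off-diagonal blocks and eigenvalues in $\{0,\pm2i\}$ on the diagonal blocks.
The projection onto the off-diagonal blocks is therefore $-\frac13{\rm ad}_{m_p}^2({\rm ad}_{m_p}^2+4)$.
Applied to $m_{p-1}$, it yields $k_p$, and hence $m_{p+1}=m_{p-1}-k_p$.
By induction, we obtain $k_1,\ldots,k_{n-1}$ and $k_n=m_{n-1}$.
The former generate $\mathfrak{so}(n)$, and the $SO(n)$-conjugates of $k_n$ span the imaginary symmetric matrices.
\end{proof}

\begin{lemma}\label{lem:closed}
There are Hermitian operators $\tau_0$, $\tau_n$, and $S^l_x,S^l_y,S^l_z$ $(1\le l<n)$ with eigenvalues in $\{0,\pm1\}$ such that
\begin{equation}\label{eq:closed}
A=\tau_0+\tau_n-2\sum_lS_y^l,\qquad
B_{\rm closed}=-\tau_0+\tau_n+2\sum_l\Big(\cos\frac{\pi l}{n}\,S_y^l-\sin\frac{\pi l}{n}\,S_x^l\Big),
\end{equation}
and the following statements hold.
\begin{enumerate}[(i)]
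\item Each triple $S^l$ obeys the Pauli commutation relations. Operators with different indices commute, and all of them commute with $\Pi$. Those with odd index vanish on the sector $\Pi=-1$, and those with even index vanish on $\Pi=1$.
\item The sector $\Pi=1$ contains an invariant subspace $\mathcal{Q}\cong(\mathbb{C}^2)^{\otimes\lfloor n/2\rfloor}$ on which the $S^l$ with odd $l$ are the Pauli matrices of the factors and $\tau_n$ is a scalar.
\item Each $iS_z^l$ belongs to the DLA.
\end{enumerate}
\end{lemma}
\begin{proof}
By Eq. (\ref{eq:jw}), on the sector $\Pi=(-1)^{l+1}$ we have $B_{\rm closed}=i\sum_{j=1}^n\gamma_{2j}\gamma_{2j+1}$, where $\gamma_{2n+1}\coloneqq(-1)^l\gamma_1$.
For $k\in(-\pi,\pi]$ with $e^{ikn}=(-1)^l$, let
\begin{equation}
a_k=\frac{1}{\sqrt{2n}}\sum_je^{-ikj}\gamma_{2j-1},\qquad b_k=\frac{1}{\sqrt{2n}}\sum_je^{-ikj}\gamma_{2j}.
\end{equation}
On this sector, $A=2i\sum_ka_k^\dagger b_k$ and $B_{\rm closed}=2i\sum_ke^{ik}b_k^\dagger a_k$.
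Here $a_{-k}=a_k^\dagger$ and $b_{-k}=b_k^\dagger$, and the operators with $0<k<\pi$ are independent fermionic modes.
For $k=\pi l/n$, define $S^l_\mu=(a_k^\dagger,b_k^\dagger)\sigma_\mu(a_k,b_k)^T$ if $0<l<n$, and $\tau_l=2ia_kb_k$ if $l\in\{0,n\}$.
We extend them by zero to the other sector.
Grouping $k$ with $-k$ gives Eq. (\ref{eq:closed}) and (i).

The state $\ket{+}^{\otimes n}$ has $\Pi=1$ and $A=n$.
By Eq. (\ref{eq:closed}), this forces $S_y^l=-1$ for all odd $l$, and $\tau_n=1$ if $n$ is odd.
Thus, each pair $(a_k,b_k)$ holds exactly one particle, and the subspace generated from this state satisfies (ii).

Finally, $[A,B_{\rm closed}]=-8i\sum_l\sin(\pi l/n)S_z^l$ and $[A,[B_{\rm closed},S_z^l]]=-16\cos(\pi l/n)S_z^l$.
The sines are nonzero and the cosines are distinct, so polynomial interpolation gives (iii).
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\xi$ be an $n\times n$ matrix of independent standard complex Gaussian variables, and let $\beta=10\sqrt n$.
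For all unit vectors $\psi,\psi'\in\bigwedge\mathbb{C}^n$,
\begin{equation}
\E\,\big|\braket{\psi'|\Gamma(1+\xi/\beta)|\psi}\big|^2\le4.
\end{equation}
\end{lemma}
\begin{proof}
For $I=\{i_1<\cdots<i_j\}$, let $c_I=c_{i_j}\cdots c_{i_1}$.
By multilinearity, $\Gamma(1+\xi)=\sum_{|I|=|J|}\det(\xi_{I,J})c_I^\dagger c_J$.
Distinct minors of $\xi$ are orthogonal, and a minor of size $j$ has second moment $j!$.
Hence, the expectation equals
\begin{equation}\label{eq:series}
\sum_{j=0}^n\beta^{-2j}j!\,s_j(\psi',\psi),\qquad s_j(\psi',\psi)\coloneqq\sum_{|I|=|J|=j}\big|\braket{\psi'|c_I^\dagger c_J|\psi}\big|^2.
\end{equation}
The number $s_j(\psi',\psi)$ is the Hilbert--Schmidt inner product of $\sum_Jc_J\ket{\psi}\bra{\psi}c_J^\dagger$ with the same operator for $\psi'$.
By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eq:rdm}
j!\,s_j(\psi,\psi)\le2(50n)^j,
\end{equation}
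because the sum in Eq. (\ref{eq:series}) is then at most $2\sum_j2^{-j}\le4$.

We prove Eq. (\ref{eq:rdm}) by estimating the second moment of a martingale in two ways.
Let $\hat n=\sum_pc_p^\dagger c_p$.
For a standard complex Gaussian vector $g$, let $c(g)=\sum_p\bar g_pc_p$ and
\begin{equation}
\mathcal{K}_g(Q)\coloneqq\Big(1-\frac{\hat n}{2n}\Big)Q+\frac1{2n}c(g)^\dagger Qc(g).
\end{equation}
This is a positive map on the operators that commute with $\hat n$.
The variables $\eta_{pq}=g_p\bar g_q-\delta_{pq}$ are centered and orthonormal, and
\begin{equation}\label{eq:split}
\mathcal{K}_g(Q)=\bar{\mathcal{K}}(Q)+\frac1{2n}\sum_{p,q}\eta_{pq}\,c_p^\dagger Qc_q,\qquad\bar{\mathcal{K}}\coloneqq\E\,\mathcal{K}_g.
\end{equation}
If $Q=c_I^\dagger c_J$ with $|I|=|J|=l$, then $\sum_pc_p^\dagger Qc_p=(\hat n-l)Q$, so $\bar{\mathcal{K}}(Q)=(1-\frac l{2n})Q$.

Take independent $g_1,\ldots,g_n$, and define the positive functionals $\omega_m(Q)=\braket{\psi|\mathcal{K}_{g_1}\cdots\mathcal{K}_{g_m}(Q)|\psi}$.
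Since $0\le c(y)^\dagger c(y)\le\|y\|^2$ for every vector $y$, the matrix $(\omega_m(c_p^\dagger c_q))_{p,q}$ has its eigenvalues in $[0,\omega_m(1)]$.
Its squared Frobenius norm is at most $n\,\omega_m(1)^2$.
Thus, Eq. (\ref{eq:split}) gives $\E\,\omega_{m+1}(1)^2\le(1+\frac1{4n})\,\E\,\omega_m(1)^2$, and so $\E\,\omega_n(1)^2\le e^{1/4}<2$.

Next, we expand $\omega_n(1)$ by Eq. (\ref{eq:split}).
For steps $m_1<\cdots<m_j$, the coefficient of $\prod_a\eta_{p_aq_a}(g_{m_a})$ is
\begin{equation}
\lambda\,(2n)^{-j}\braket{\psi|c_{p_1}^\dagger\cdots c_{p_j}^\dagger c_{q_j}\cdots c_{q_1}|\psi},
\end{equation}
where the other steps contribute the factor $\lambda\ge(1-\frac j{2n})^n\ge2^{-j}$.
These products of the $\eta$ are orthonormal, so Bessel's inequality gives
\begin{equation}
\binom nj(4n)^{-2j}(j!)^2s_j(\psi,\psi)\le2.
\end{equation}
Since $\binom njj!\ge(n!)^{j/n}\ge(n/e)^j$ and $16e<50$, Eq. (\ref{eq:rdm}) follows.
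\end{proof}

\subsection{Shattering by free-fermion circuits}
Let $q=\lfloor n/15\rfloor$, and take the graph of Lemma \ref{lem:rs} with $N=5q$ vertices and matchings $\mathcal{M}_1,\ldots,\mathcal{M}_q$.
We assign three modes to each vertex $v$, with basis vectors $e_{v,1},e_{v,2},e_{v,3}$ and occupation numbers $\hat n_{v,1},\hat n_{v,2},\hat n_{v,3}$.
The remaining modes stay empty.

\medskip\noindent
{\bf Circuit.}
Let $W$ be a real symmetric $N\times N$ matrix supported on the edges, with entries $W_e$ and $\|W\|_\op\le\sqrt3/2$.
On the three copies of $\mathbb{C}^N$, we define
\begin{equation}
u(W)\coloneqq\begin{pmatrix}F&-R&0\\R&F^\dagger&0\\0&0&1\end{pmatrix},\qquad F\coloneqq\frac12+iW,\qquad R\coloneqq\sqrt{\frac34-W^2}.
\end{equation}
This matrix is unitary because its blocks commute and $F^\dagger F+R^2=1$.

\medskip\noindent
{\bf Observable.}
We measure the occupation numbers and output
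\begin{equation}
O_*\coloneqq\prod_v(-1)^{\hat n_{v,1}\hat n_{v,3}}\prod_{v\text{ on the right side}}(-1)^{\hat n_{v,1}+\hat n_{v,2}}.
\end{equation}

\noindent
{\bf Inputs.}
For an edge $e=(a,b)$ with $a$ on the left side, let $y_e^{\pm}=(e_{a,1}\pm e_{b,1})/\sqrt2$.
For $x\in[q]$ and $s\in\{\pm1\}^{\mathcal{M}_x}$, we define, with a fixed order of the factors,
\begin{equation}
\ket{x,s}\coloneqq\bigwedge_{e\in\mathcal{M}_x}y_e^{s_e}\;\wedge\bigwedge_{v\text{ not covered by }\mathcal{M}_x}e_{v,3},\qquad
\psi_{x,s}\coloneqq\frac{\ket{x,s}+i\ket{x,-s}}{\sqrt2}.
\end{equation}

The circuit moves the particles along all edges of the graph.
Nevertheless, the output depends only on the edges of the chosen matching.

\begin{lemma}\label{lem:echo}
For $U=\Gamma(u(W))$ and $O=O_*$,
\begin{equation}
f_U(\psi_{x,s})={\rm Im}\prod_{e\in\mathcal{M}_x}\big(1+is_eW_e-2W_e^2\big).
\end{equation}
\end{lemma}
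\begin{proof}
Let $P$ be the projection onto the vertices of $\mathcal{M}_x$, and let $J$ be the diagonal matrix with $1$ on the left side and $-1$ on the right side.
The circuit preserves every $\hat n_{v,3}$.
Hence, on the states considered, $O_*$ acts as $\Gamma(\Sigma)$ with $\Sigma=J(2P-1)\oplus J\oplus1$, and the matrix elements of $U^\dagger O_*U$ are those of $\Gamma(u^\dagger\Sigma u)$.

Since the graph is bipartite, $JW=-WJ$.
Thus, $F^\dagger J=JF$ and $RJ=JR$, and the first diagonal block of $u^\dagger\Sigma u$ is
\begin{equation}
\begin{split}
F^\dagger J(2P-1)F+RJR&=J\big(2FPF-F^2+R^2\big)\\
&=J\big(2FPF+\tfrac12-iW\big),
\end{split}
\end{equation}
where the terms $W^2$ in $F^2$ and $R^2$ cancel.
With $Y=PWP$, the compression of this block to the range of $P$ is
\begin{equation}
J\Big(2\big(\tfrac12+iY\big)^2+\tfrac12-iY\Big)=J\big(1+iY-2Y^2\big).
\end{equation}
Because the matching is induced, $Yy_e^\pm=\pm W_ey_e^\pm$.
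Also, $Jy_e^\pm=y_e^\mp$.
Taking determinants, we obtain $\braket{x,s|U^\dagger O_*U|x,s}=0$ and
\begin{equation}
\braket{x,-s|U^\dagger O_*U|x,s}=\prod_{e\in\mathcal{M}_x}\big(1+is_eW_e-2W_e^2\big)\eqqcolon z
\end{equation}
for every $s$.
Therefore, $f_U(\psi_{x,s})=(-iz+i\bar z)/2={\rm Im}\,z$.
\end{proof}

\begin{lemma}\label{lem:lower}
For large $n$, the pair $(G_n,O_*)$ shatters $n^2e^{-\mathcal{O}(\sqrt{\log n})}$ of the states $\psi_{x,s}$ with margin $1-1/\ln N$.
\end{lemma}
\begin{proof}
Let $h=\lfloor r/(10\ln N)\rfloor$, and let $s^1,\ldots,s^h$ be distinct rows of an $r\times r$ Hadamard matrix.
We identify each matching with $[r]$.
Given labels $\eps\in\{\pm1\}^{[q]\times[h]}$, set
\begin{equation}
W_e\coloneqq\frac{\pi}{2r}\sum_{j=1}^h\eps_{x,j}s^j_e\qquad(e\in\mathcal{M}_x).
\end{equation}
The rows are orthogonal, so
\begin{equation}\label{eq:had}
\sum_{e\in\mathcal{M}_x}s^j_eW_e=\frac\pi2\eps_{x,j},\qquad\sum_{e\in\mathcal{M}_x}W_e^2=\frac{\pi^2h}{4r}\le\frac1{4\ln N}.
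\end{equation}

We call $\eps$ good if $\|W\|_\op\le\sqrt3/2$.
We have $W=\sum_{x,j}\eps_{x,j}W_{x,j}$, where $W_{x,j}^2$ is $(\pi/2r)^2$ times the projection onto the vertices of $\mathcal{M}_x$.
Each vertex lies in at most $r$ matchings, so $\|\sum_{x,j}W_{x,j}^2\|_\op\le\pi^2h/(4r)\le1/(4\ln N)$.
By Lemma \ref{lem:tropp}, the fraction of good labelings is at least $1-2/\sqrt N\ge1/2$.

For real $y$ with $y^2\le3/4$, we have $|1+iy-2y^2|^2=1-3y^2+4y^4\le1$ and $|1+iy-2y^2-e^{iy}|\le\frac52y^2$.
For a good $\eps$, we replace the factors in Lemma \ref{lem:echo} by exponentials one at a time and use Eq. (\ref{eq:had}).
This gives
\begin{equation}
\big|f_U(\psi_{x,s^j})-\eps_{x,j}\big|\le\frac52\sum_{e\in\mathcal{M}_x}W_e^2\le\frac1{\ln N}\qquad\text{for all }x,j.
\end{equation}

There are at least $2^{qh-1}>\sum_{k<\lfloor qh/2\rfloor}\binom{qh}{k}$ good labelings.
By the Sauer--Shelah lemma \cite{mohri2018}, they realize every sign pattern on some set of $\lfloor qh/2\rfloor$ pairs $(x,j)$.
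Finally, $qh\ge n^2e^{-\mathcal{O}(\sqrt{\log n})}$.
\end{proof}

\subsection{Rademacher complexity of free-fermion circuits}
We encode $u$ in a state of $n^2$ bosonic modes with a constant mean number of photons per mode.
One copy of this state yields an unbiased estimate, with bounded variance, of any one output of the network.

\begin{lemma}\label{lem:upper}
$\cC(G_n)\le48n^2$.
\end{lemma}
\begin{proof}
Let $\hat z=(\hat z_{pq})$ be an $n\times n$ matrix of commuting bosonic annihilation operators.
For $u\in U(n)$, let $\Psi_u$ be the coherent state with $\hat z_{pq}\Psi_u=\beta u_{pq}\Psi_u$, where $\beta=10\sqrt n$.
For every polynomial $\phi$ in $n^2$ variables,
\begin{equation}\label{eq:husimi}
\|\phi(\hat z)^\dagger\Psi_u\|^2=\E\,|\phi(\beta u+\xi)|^2.
\end{equation}
Indeed, if $\phi(\beta u+z)=\sum_\alpha\phi_\alpha z^\alpha$, then a displacement to the vacuum shows that both sides equal $\sum_\alpha\alpha!\,|\phi_\alpha|^2$.

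Fix $O$ and a pure input $\psi$.
In an orthonormal basis $\{\ket I\}$ of the fermionic Fock space, define the polynomials $P_I(z)=\braket{I|\Gamma(z/\beta)|\psi}$ and the symmetric operator
\begin{equation}
\tilde O\coloneqq\sum_{I,J}\braket{I|O|J}P_I(\hat z)^\dagger P_J(\hat z),
\end{equation}
which does not depend on $u$.
Since $P_J(\hat z)\Psi_u=\braket{J|\Gamma(u)|\psi}\Psi_u$, we have $\tilde O\Psi_u=\phi(\hat z)^\dagger\Psi_u$ with $\phi(z)=\braket{\psi|\Gamma(u)^\dagger O\,\Gamma(z/\beta)|\psi}$.
Moreover, $\Gamma(u+\xi/\beta)=\Gamma(u)\Gamma(1+u^\dagger\xi/\beta)$, and $u^\dagger\xi$ has the same distribution as $\xi$.
Thus, Eq. (\ref{eq:husimi}), Lemma \ref{lem:noise}, and $\|O\|_\op\le1$ give
\begin{equation}\label{eq:estimator}
\braket{\Psi_u|\tilde O|\Psi_u}=f_{\Gamma(u)}(\psi),\qquad\|\tilde O\Psi_u\|^2\le4.
\end{equation}

Since $\mathcal{R}$ is convex in each input, we may take pure inputs $\psi_1,\ldots,\psi_M$.
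Let $u(\eps)$ attain the supremum in $\mathcal{R}$, and let $\mathcal{E}$ be the finite-dimensional span of the $\Psi_{u(\eps)}$.
Compressing the operator $\tilde O$ for $\psi_i$ to $\mathcal{E}$ preserves Eq. (\ref{eq:estimator}) for these states.
Let $T_i$ be the outcome of measuring the compressed operator on $\Psi_{u(\eps)}$, with $\eps$ uniform.
Then,
\begin{equation}\label{eq:pinsker}
\E\big[\eps_if_{\Gamma(u(\eps))}(\psi_i)\big]=\E\big[T_i\,\E[\eps_i\mid T_i]\big]\le2\sqrt{\E\big[\E[\eps_i\mid T_i]^2\big]}\le2\sqrt{2I(\eps_i:T_i)},
\end{equation}
where the first inequality is the Cauchy--Schwarz inequality, the second is Pinsker's inequality, and $I$ is the mutual information in nats.

Let $\bar\rho$ be the average of the states $\Psi_{u(\eps)}$, and let $S(\bar\rho)$ be its von Neumann entropy.
Its mean photon number is $\beta^2\|u\|_{\rm F}^2=100n^2$.
Therefore,
\begin{equation}\label{eq:entropy}
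\sum_iI(\eps_i:T_i)\le\sum_iI(\eps_i:\mathcal{E})\le I(\eps:\mathcal{E})=S(\bar\rho)\le n^2(101\ln101-100\ln100)<6n^2.
\end{equation}
The first inequality is Holevo's bound.
The second follows from strong subadditivity and the independence of the $\eps_i$.
The third holds because the thermal state maximizes the entropy at a given mean photon number.
Summing Eq. (\ref{eq:pinsker}) over $i$ and using Eq. (\ref{eq:entropy}), we obtain $M\mathcal{R}\le2\sqrt{12Mn^2}$.
\end{proof}

\subsection{Main result: Capacity under the two boundary conditions}
\begin{theorem}\label{thm1}
There is a constant $C$ such that the following statements hold for all large $n$.
\begin{enumerate}[(a)]
\item $n^2e^{-C\sqrt{\log n}}\le\cC(\Go)\le48n^2$ and $n^2e^{-C\sqrt{\log n}}\le\cC(\Gm)\le192n^2$.
\item $\cC(\Gc)=\Theta(n\log n)$.
\item $\cC(\Go,Z_1)\le1$, whereas $\cC(\Gc,Z_1)=\Theta(n\log n)$.
\end{enumerate}
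Each lower bound is witnessed by a shattered set.
The margin is $1-\mathcal{O}(1/\log n)$ in (a) and $0.9$ in (b) and (c).
\end{theorem}
\begin{proof}
The bounds for $\Go$ in (a) follow from Lemmas \ref{lem:open}, \ref{lem:lower}, and \ref{lem:upper}, and the lower bound passes to $\Gm\supset\Go$.
For $U\in\Gm$, we write
\begin{equation}
f_U(\rho)=\big\langle U\sqrt\rho\,U^\dagger,\;O\,U\sqrt\rho\,U^\dagger\big\rangle
\end{equation}
with the Hilbert--Schmidt inner product.
The normalized Majorana monomials identify the space of matrices with $\bigwedge\mathbb{C}^{2n}$, and conjugation by $U$ becomes an element of $G_{2n}$.
Here $\sqrt\rho$ is a unit vector, and left multiplication by $O$ is Hermitian with norm at most one.
Thus, $\cC(\Gm)\le\cC(G_{2n})\le192n^2$.

For $U\in\Go$, we have $U^\dagger Z_1U=U^\dagger\gamma_1U=\sum_pv_p\gamma_p$ with a real unit vector $v$.
Every operator of this form squares to one, so the vectors $x_i=(\Tr[\gamma_p\rho_i])_p$ have length at most one.
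Hence, $M\mathcal{R}\le\E\|\sum_i\eps_ix_i\|\le\sqrt M$ and $\cC(\Go,Z_1)\le1$.

By Lemma \ref{lem:closed} (i) and the Euler decomposition of $SU(2)$, every element of $\Gc$ has the form
\begin{equation}
e^{it\tau_0}e^{it'\tau_n}\prod_{l=1}^{n-1}e^{it_lS_z^l}e^{it_l'S_y^l}e^{it_l''S_z^l}.
\end{equation}
Lemma \ref{lem:count} gives $\cC(\Gc)=\mathcal{O}(n\log n)$.

For the lower bound, let $\ket w\in\mathcal{Q}$, $w\in\{\pm1\}^{\lfloor n/2\rfloor}$, be the joint eigenvectors of the $S_z^l$ with odd $l$.
By Lemma \ref{lem:closed}, $U=\exp(i\sum_{l\text{ odd}}\vartheta_lS_z^l)$ belongs to $\Gc$ and is the identity on the sector $\Pi=-1$.
Since $Z_1$ exchanges the two sectors,
\begin{equation}\label{eq:cos}
f_U\Big(\frac{\ket w+Z_1\ket w}{\sqrt2}\Big)=\cos(w\cdot\vartheta)\qquad\text{for }O=Z_1.
\end{equation}
By Lemma \ref{lem:cos}, $\Omega(n\log n)$ of these states are shattered with margin $0.9$.
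This completes (b) and (c).
\end{proof}

The lower bounds apply to the generalization gap itself, and no choice of training algorithm avoids them.
We use labels $y=\pm1$ and the loss $(1-yf)/2$.

\begin{corollary}\label{coro1}
Suppose that $(G,O)$ shatters $D$ states with margin $0.8$, as in Theorem \ref{thm1}.
\begin{enumerate}[(a)]
\item There is a data distribution with $\E\sup_U(\mathcal{L}(U)-\hat{\mathcal{L}}(U))\ge0.2\sqrt{D/M}$ for all $M\ge D$.
\item For every algorithm that uses $M\le D/2$ data, there is a data distribution on which its mean risk is at least $0.25$, although some $U\in G$ has risk at most $0.1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let the input be uniform on the shattered states.
For (a), let the labels be independent uniform signs, so that $\mathcal{L}=1/2$.
Let $\sigma_a$ be the sum of the labels observed at the $a$-th state, and let $\mu=M/D\ge1$.
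By shattering, the supremum is at least $0.4\sum_a|\sigma_a|/M$.
Since $\E\sigma_a^2=\mu$ and $\E\sigma_a^4\le\mu+3\mu^2\le4\mu^2$, H\"older's inequality gives $\E|\sigma_a|\ge\sqrt\mu/2$.

For (b), draw one uniformly random label for each state and keep it fixed.
At least half of the states are unseen, and the mean loss on each of them is $1/2$.
Hence, some labeling gives mean risk at least $1/4$.
\end{proof}

\section{Experimental model}\label{sec:model}
We now treat analytically the model that was simulated in \cite{ohno2025}.
No new simulations are reported.

\medskip\noindent
{\bf Model construction.}
As written in Section 5 of \cite{ohno2025}, each of the $20$ gates is generated by the full Hamiltonian $H=A+B$, where $B$ is $B_{\rm open}$ or $B_{\rm closed}$.
The gates commute, and the circuit ranges over the one-parameter group
\begin{equation}
T\coloneqq\{\exp(i\theta H)\mid\theta\in\mathbb{R}\}.
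\end{equation}
We denote the two cases by $T_{\rm open}$ and $T_{\rm closed}$.
Both DLAs have dimension one.

\medskip\noindent
{\bf Measurement.}
The observable is the Pauli $Z$ operator of the first qubit, which is $Z_1$ in our notation.

\section{Results}\label{sec:results}
Although the DLA dimension no longer distinguishes the boundary conditions, the capacity does.
Let $\varphi$ denote Euler's totient function.

\begin{theorem}\label{thm2}
For the closed chain, $\cC(T_{\rm closed},Z_1)$ and $\cC(T_{\rm closed})$ are both $\Theta(\varphi(n)\log n)$.
For the open chain, $\cC(T_{\rm open},Z_1)\le1$ and $\cC(T_{\rm open})=\Theta(\varphi(2n+1)\log n)$.
\end{theorem}
\begin{proof}
The bound $\cC(T_{\rm open},Z_1)\le1$ follows from $T_{\rm open}\subset\Go$.
Below, we use $2\varphi(n)\le\varphi(4n)\le4\varphi(n)$ and $\log\varphi(n)=\Theta(\log n)$.

\emph{Spectra.}
By Eq. (\ref{eq:closed}),
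\begin{equation}
H_{\rm closed}=2\tau_n+\sum_{l=1}^{n-1}\omega_l\tilde S^l,\qquad\omega_l\coloneqq4\sin\frac{\pi l}{2n},
\end{equation}
where $\tilde S^l$ is the component of $S^l$ along a unit vector.
Also, $H_{\rm open}=i\sum_{p<2n}\gamma_p\gamma_{p+1}$.
Diagonalizing the path with $2n$ vertices gives its eigenvalues $\sum_{l=1}^nw_l\lambda_l$, where $w\in\{\pm1\}^n$ and $\lambda_l=2\cos\frac{\pi l}{2n+1}$.

\emph{Upper bounds.}
Let $\zeta=e^{i\pi/(2n)}$ for the closed chain and $\zeta=e^{i\pi/(2n+1)}$ for the open chain.
The degree $d$ of $\mathbb{Q}(\zeta)$ is $\varphi(4n)$ and $\varphi(2n+1)$, respectively.
Every eigenvalue $E$ of $H$ is a sum of at most $4n$ powers of $\zeta$.
Let $b_0,\ldots,b_{d-1}$ be the basis dual to $1,\zeta,\ldots,\zeta^{d-1}$ with respect to the field trace ${\rm tr}$.
Since $E$ is real,
\begin{equation}
E=\sum_{a=0}^{d-1}{\rm tr}(E\zeta^a)\,{\rm Re}\,b_a,
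\end{equation}
and each ${\rm tr}(E\zeta^a)$ is an integer of absolute value at most $4nd$.
Thus, $H=\sum_a({\rm Re}\,b_a)L_a$ with commuting $L_a$ that have integer eigenvalues and norm $\mathcal{O}(n^2)$.
Lemma \ref{lem:count} gives $\cC(T)=\mathcal{O}(d\log n)$.

\emph{Lower bound for the open chain.}
Up to signs, the $\lambda_l$ are the numbers $2\cos\frac{2\pi l}{2n+1}$, $l\in[n]$.
These span the maximal real subfield of $\mathbb{Q}(\zeta)$, so some subfamily $(\lambda_l)_{l\in I}$ of size $\varphi(2n+1)/2$ is rationally independent.
Let $O$ permute the eigenvectors $\ket w$ by reversing all $w_l$ with $l\in I$.
The output on $(\ket w+O\ket w)/\sqrt2$ is $\cos(2\theta\sum_{l\in I}w_l\lambda_l)$.
By Kronecker's theorem, the vectors $(2\theta\lambda_l)_{l\in I}$ are dense modulo $2\pi$.
Hence, Lemma \ref{lem:cos} gives $\Omega(|I|\log|I|)$ states shattered with margin $0.8$.

\emph{Lower bound for the closed chain.}
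Let $V_{\rm odd}$ and $V_{\rm even}$ be the rational spans of the numbers $\sin\frac{\pi l}{2n}$ with odd and even $l$.
Restricting to $0\le l\le n$ does not change these spans.
They contain the eigenvalues of $H$ on the sectors $\Pi=1$ and $\Pi=-1$, respectively.

The maps $\zeta\mapsto\zeta^{-1}$ and $\zeta\mapsto\zeta^{2n+1}=-\zeta$ are distinct commuting automorphisms of $\mathbb{Q}(\zeta)$ of order two.
The space $iV_{\rm odd}$, which is spanned by the $\zeta^l-\zeta^{-l}$ with odd $l$, is their joint $(-1)$-eigenspace.
By the normal basis theorem, its dimension is $\varphi(4n)/4$.
The second automorphism fixes $iV_{\rm even}$ pointwise, so $V_{\rm odd}\cap V_{\rm even}=\{0\}$.

Choose $\varphi(4n)/4-1$ odd indices $l<n$ with rationally independent $\omega_l$.
Remove one of them, $l_0$, and call the remaining set $I$.
In $\mathcal{Q}$, fix the values of the $\tilde S^l$ for all odd $l\notin I$.
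The joint eigenvectors $\ket w$, $w\in\{\pm1\}^I$, of the remaining $\tilde S^l$ have energies $E_0+\sum_{l\in I}w_l\omega_l$ with $E_0\in V_{\rm odd}$.
The two values of $\tilde S^{l_0}$ give values of $E_0$ that differ by $2\omega_{l_0}$, so we can make $E_0$ rationally independent of $(\omega_l)_{l\in I}$.

Now take a $\mathbb{Z}$-basis of the additive group generated by the eigenvalues on $\Pi=-1$.
Together with $E_0$ and $(\omega_l)_{l\in I}$, it forms a rationally independent family.
By Kronecker's theorem, for any $\vartheta$ we can make $e^{i\theta\omega_l}$ arbitrarily close to $e^{i\vartheta_l}$ for $l\in I$, while $e^{i\theta E_0}$ and the restriction of $e^{i\theta H}$ to $\Pi=-1$ are arbitrarily close to one.
Then Eq. (\ref{eq:cos}) holds with arbitrarily small error, and Lemma \ref{lem:cos} gives $\Omega(\varphi(n)\log n)$ states shattered with margin $0.8$.
\end{proof}

Table \ref{tab1} collects Theorems \ref{thm1} and \ref{thm2}.
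\begin{table}[htb]
\centering
\caption{Capacities of the TFIM circuits}\label{tab1}
\vspace{5pt}
\begin{tabular}{ccccc}\hline
Generators & Boundary & $\dim(\mathfrak{g})$ & $O=Z_1$ & Worst observable\\ \hline
$A,\,B$ & Open & $n^2$ & $\le1$ & $n^{2-o(1)}$, at most $48n^2$\\
$A,\,B$ & Closed & $3n-1$ & $\Theta(n\log n)$ & $\Theta(n\log n)$\\
$A+B$ & Open & $1$ & $\le1$ & $\Theta(\varphi(2n+1)\log n)$\\
$A+B$ & Closed & $1$ & $\Theta(\varphi(n)\log n)$ & $\Theta(\varphi(n)\log n)$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}
We consider what Table \ref{tab1} implies for the choice of a model.

For the open chain, the $\sqrt{\dim(\mathfrak{g})}$ law of \cite{ohno2025} holds in a strong form.
By Eq. (\ref{eq:gap}), the gap at fixed confidence is $\mathcal{O}(\sqrt{\dim(\mathfrak{g})/M})$ with an absolute constant at every depth, and by Corollary \ref{coro1} the exponent is optimal.
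For the closed chain, a depth-independent law needs an extra factor of exactly $\Theta(\sqrt{\log n})$.
Moreover, a smaller DLA does not guarantee better generalization for a given observable.
On the ring, the two parity sectors evolve by different fermionic unitaries, and a single spin measures their relative phase.

The hard instances for the open chain are simple.
Each $(-1)^{\hat n_{v,a}}$ is a Pauli string, and the inputs $\psi_{x,s}$ are stabilizer states.\footnote{
The state $\ket{x,s}$ is stabilized by signed products of two Majorana operators, two for each edge of $\mathcal{M}_x$ and one for every other mode.
The Pauli string $Q=\Gamma(J\oplus1\oplus1)$ maps it to $\ket{x,-s}$, so $\psi_{x,s}=e^{i\pi Q/4}\ket{x,s}$.}
For $\Gm$, we can use the modes $(\gamma_{2j-1}+i\gamma_{2j})/2$.
Then $O_*$ only requires measuring each qubit and evaluating a quadratic polynomial modulo two.
Since the margin tends to one, a single run of the circuit returns any chosen one of $n^{2-o(1)}$ stored bits with probability $1-o(1)$.
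An $n$-qubit state can store only $(1+o(1))n$ bits in this sense \cite{nayak1999}.

All of our lower bounds concern worst-case data and large $n$, so they do not predict the gaps measured in \cite{ohno2025} for at most eight qubits.
Those of Theorem \ref{thm2} also require very large angles: if $|\theta|$ is polynomial in $n$, the covering argument of Lemma \ref{lem:count} gives capacity $\mathcal{O}(\log n)$.

\section{Conclusion}
This study determined how the boundary condition of the TFIM affects the number of training data.
For the worst observable, the open chain has capacity $n^{2-o(1)}$, as do general matchgate circuits, and the closed chain has capacity $\Theta(n\log n)$.
For the first spin, the order is reversed (Theorem \ref{thm1}).
For the circuits generated by the Hamiltonian alone, the capacity is set by the number of rationally independent single-particle energies (Theorem \ref{thm2}).

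Two questions remain open.
Our bounds for the open chain differ by a factor $e^{\mathcal{O}(\sqrt{\log n})}$, which comes mainly from Lemma \ref{lem:rs}, and we do not know whether the capacity is $\Theta(n^2)$.
We also have not determined the capacity when a single spin in the middle of the open chain is measured.

\end{document}
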